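\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rew}{rew}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\StopVal}{StopVal}
\DeclareMathOperator{\Val}{Val}

\title{The Curse of Dimensionality Saturates in\\ Sequential Quantum State Discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sequential quantum state discrimination, an agent measures up to $H$ copies of one of $M$ known states, chooses each measurement adaptively, and decides when to stop. Dynamic programming on a belief grid solves this problem to accuracy $\eps$ at a cost of $\eps^{-\Theta(M)}$. We determine how much of this cost is intrinsic. For each fixed Hilbert-space dimension $d$, we give a deterministic planner whose running time is a polynomial in $H$ and the input length, multiplied by
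\[
\eps^{-O(\min\{M,\,M_d(\eps)\})},\qquad
M_d(\eps)=\left(\frac{\log(1/\eps)}{\log\log(1/\eps)}\right)^{d^2-1}.
\]
In particular, at every fixed accuracy a globally near-optimal adaptive policy can be found in polynomial time. The states, prior and measurement cost are arbitrary, and the measurements may be any finite library or the set of all POVMs. We then prove that, for finite libraries and under the Exponential Time Hypothesis, the exponent is optimal up to a constant factor for every $d\ge2$. The curse of dimensionality is therefore real for small ensembles, but it stops growing once the number of hypotheses reaches $M_d(\eps)$.
\end{abstract}

\tableofcontents

\section{Introduction}

The best single measurement for identifying a state from a known ensemble is the solution of a semidefinite program \cite{Helstrom}. The problem changes character when several copies are measured one at a time. Each measurement may then depend on all earlier outcomes, and the object to be optimized is a decision tree of exponential size. An optimal adaptive strategy is known for two pure states \cite{Acin}, but already for two mixed qubit states the optimum is usually found by dynamic programming \cite{Calsamiglia,Higgins}.

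Jeong, Ji, Jang and Jeong \cite{JJJJ} treat the general problem, sequential quantum state discrimination (QSD), as a partially observable Markov decision process (POMDP) whose hidden state never moves. Their planner projects posterior beliefs onto a regular grid. For $M$ hypotheses its cost scales as $\eps^{-2(M-1)}$, which they interpret as a curse of dimensionality. This is a statement about one algorithm. It leaves open whether large ensembles are actually hard to plan for, even when the states are qubits. We answer that question for every fixed Hilbert-space dimension $d$.

Our first result is algorithmic. The Born rule is affine in the state, and we show that this confines the posteriors that occur with appreciable probability to a set of very small metric entropy. A reduction then replaces both the number of hypotheses and the horizon by polynomials in $1/\eps$. The resulting planner costs no more than a grid for $O(M_d(\eps))$ hypotheses, up to a polynomial factor, where $M_d(\eps)$ is the quantity in the abstract. It needs no separation between the states and no lower bound on outcome probabilities.

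Our second result is a matching lower bound. We store an assignment to a Boolean formula in the Taylor coefficients of the likelihood function and use the probability of correct identification to check it. Under the Exponential Time Hypothesis, no planner for arbitrary finite libraries can improve the order of our exponent. This includes its doubly logarithmic factor.

Section~2 defines the model and states the main theorem. Section~3 discusses earlier work. Section~4 proves the entropy bound and builds a projected planner from it. Section~5 gives the reduction to small ensembles and short horizons. Section~6 completes the upper bound and proves the lower bound. Section~7 specializes to qubits, and Section~8 concludes.

\section{Model Formulation and Main Result}

Fix $d\ge2$ and put $D=d^2-1$. All implied constants, including degrees of polynomials, depend only on $d$. We write $|\cdot|$ for the Euclidean norm and take $1/\eps$ to be an integer at least $100$.

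\subsection{Quantum and Affine Instances}

A \emph{quantum instance} consists of density matrices $\rho_1,\dots,\rho_M$ on $\mathbb C^d$, a positive prior $p$, a library $A$ of POVMs $\{E^{(a)}_o\}_{o\in O}$, a measurement cost $c\ge0$, a horizon $H\ge1$, and a finite table of rewards $\rew(i,j)\in[0,1]$. A hidden index $i$ is drawn from $p$. At most $H$ times, the agent may pay $c$, choose $a\in A$, and observe $o$ with probability $\Tr(E^{(a)}_o\rho_i)$. It ends the episode with a declaration $j$ and receives $\rew(i,j)$. The model of \cite{JJJJ} is the \emph{minimum-error} case $\rew(i,j)=\mathbf 1(i=j)$.

The \emph{return} of a policy is its expected reward minus its expected cost. We write $\OPT(\I)$ for the best return in an instance $\I$, or $\OPT_H$ when only the horizon varies. The size $|\I|$ is the length of the input, with matrix entries having rational real and imaginary parts and with $H$ written in unary.

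Our reductions pass through a larger class. In an \emph{affine instance}, the hypotheses are points $x_1,\dots,x_M$ whose affine hull has dimension at most $D$. The probability of outcome $o$ under action $a$ is $\ell_{a,o}(x_i)$ for an affine function $\ell_{a,o}$. These functions define a probability distribution at every point of the convex hull of the hypotheses. Every quantum instance is affine, with $x_i=\rho_i$.

\subsection{Bellman Recursion and Elementary Estimates}

For a belief $b$, let $\Pr(o\mid b,a)=\sum_i b_i\ell_{a,o}(x_i)$, let $\tau(b,a,o)$ be the posterior, and let $\StopVal(b)=\max_j\sum_ib_i\rew(i,j)$. The optimal values satisfy \cite{SS,JJJJ}
\[
V_H=\StopVal,\qquad
V_t(b)=\max\Bigl\{\StopVal(b),\ -c+\max_a\sum_o\Pr(o\mid b,a)V_{t+1}(\tau(b,a,o))\Bigr\},
\]
and $\OPT=V_0(p)$. Randomization does not increase the optimum. Put
\[
\Gamma=1+cH.
\]
The payoff of an episode lies in $[-cH,1]$. Hence the return of any fixed policy, and also each $V_t$, is $\Gamma$-Lipschitz in the belief for the norm $\|\cdot\|_1$. Moreover $0\le V_t\le1$.

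\begin{lemma}[Truncation and perturbation]\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] At a loss of at most $\eps$, the horizon can be shortened so that $cH\le1/\eps$.
\item[(b)] Suppose that each observation distribution $P$, for each action and hypothesis, is replaced by a distribution $P'$ with $|\sqrt P-\sqrt{P'}|\le\theta$. Then the return of every policy changes by at most $\Gamma\theta\sqrt H$. Neither model needs to be affine.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), assume $c>0$. An optimal policy has expected cost at most $1$, so it makes more than $\lfloor1/(c\eps)\rfloor$ measurements with probability at most $\eps$. Stop it at that time.

For (b), induction on the horizon shows that the two transcript laws have Hellinger affinity at least $(1-\theta^2/2)^H\ge1-H\theta^2/2$, where we may assume $\theta^2\le2$. Their total variation distance is therefore at most $\theta\sqrt H$.
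\end{proof}

\subsection{The Accuracy--Complexity Law}

The Exponential Time Hypothesis (ETH) states that, for some $s_0>0$, no deterministic algorithm decides 3-SAT on $n$ variables in time $O(2^{s_0n})$ \cite{IP}. Recall that $M_d(\eps)=(\log(1/\eps)/\log\log(1/\eps))^{D}$.

\begin{theorem}[Saturation of the curse of dimensionality]\label{thm:main}
Fix $d\ge2$.
\begin{enumerate}
\item[(a)] There is a deterministic algorithm that, given a quantum instance $\I$ and $\eps$, computes $\OPT(\I)$ to within $\eps$, together with a policy of return at least $\OPT(\I)-\eps$, in time
\[
|\I|^{O(1)}\,\eps^{-O(\min\{M,\,M_d(\eps)\})}.
\]
The same holds when the library is replaced by the set of all finite-outcome POVMs.
\item[(b)] Assume ETH. No algorithm approximates $\OPT(\I)$ to within $\eps$ in time $|\I|^{O(1)}\eps^{-o(M_d(\eps))}$. There is also a constant $c_d>0$ such that, for every sufficiently large fixed $M$, no algorithm does so in time $O(\eps^{-c_dM})$ on all instances with at most $M$ hypotheses and $|\I|\le1/\eps$. Both statements hold for minimum-error instances with a finite library and $c=0$.
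\end{enumerate}
\end{theorem}

The policy in (a) is an explicit controller. Each of its steps uses polynomial-time arithmetic and a table lookup.

\section{Positioning Relative to Earlier Work}

The closest work is \cite{JJJJ}, which applies the grid method for POMDPs \cite{Lovejoy} and has a cost exponential in $M$. Two other general methods are exhaustive search, which is exponential in $H$, and dynamic programming on outcome counts, which is exponential in $|A||O|$. We know of no earlier method that is polynomial in all of these parameters, even for qubits and constant $\eps$.

Semidefinite hierarchies bound the value of one-way adaptive measurements on two systems \cite{Dutra}. For many copies, adaptive Bayesian estimation commonly uses greedy rules \cite{HH,Andre}. Classical active hypothesis testing provides asymptotic optimality results \cite{Chernoff,NJ} and approximation ratios for the expected sample size \cite{Gan}. These results do not approximate the finite-horizon Bayes value to an arbitrary prescribed accuracy in polynomial time.

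General POMDP planning is PSPACE-hard \cite{PT}. Hsu, Lee and Rong \cite{HLR} show that planning is polynomial in the covering number of the reachable beliefs, and our planner follows their idea of building a cover during exploration. Their criterion is not enough here, because qubit measurements can reach the entire belief simplex (Section~7). Golowich, Moitra and Rohatgi \cite{GMR} give a quasi-polynomial planner, with an ETH lower bound, for observable POMDPs. Observability fails in our setting whenever $M>d^2$, since two different beliefs then have the same average density matrix.

Several of our tools are borrowed. Maximum-volume coordinates are barycentric spanners \cite{AK}. The localization step combines ball growing \cite{Awerbuch} with the multiscale testing method of Le Cam and Birg\'e \cite{LeCam,Birge}, using the test statistic studied by Suresh \cite{Suresh}. Lemma~\ref{lem:skip} uses the chain-rule argument familiar from correlation rounding \cite{RT}. The batching argument adapts Krylov's method of smoothing a supersolution \cite{Krylov}; here the smoothing uses a Gaussian analytic function, so that the estimates do not depend on $M$. Gaussian limits of batched experiments are studied in \cite{CN}. In the lower bound, quadratic scoring rules force truthful answers, as in rational proofs \cite{AM}.

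\section{Projected Dynamic Programming on Plausible Beliefs}

Throughout Sections~4 and~5, the instance is affine and its library is finite.

\subsection{Plausible Histories}

For a history $\omega=(a_1,o_1,\dots,a_t,o_t)$, define
\[
L_\omega(x)=\prod_{r=1}^t\ell_{a_r,o_r}(x),\qquad Z_\omega=\sum_ip_iL_\omega(x_i).
\]
We consider only histories with $Z_\omega>0$. The posterior is $b_\omega(i)=p_iL_\omega(x_i)/Z_\omega$. We compare the evidence for the prior with the evidence for the midpoints of pairs of hypotheses:
\[
\Phi(\omega)=\frac1{M^2Z_\omega}\sum_{i,j=1}^ML_\omega\Bigl(\frac{x_i+x_j}2\Bigr).
\]
Call $\omega$ \emph{$\delta$-plausible} if $\Phi(\omega)\le1/\delta$. We have $\Phi(\emptyset)=1$ and $\Pr(o\mid b_\omega,a)=Z_{\omega ao}/Z_\omega$. Since the likelihoods sum to one at each midpoint,
\begin{equation}\label{eq:super}
\sum_o\Pr(o\mid b_\omega,a)\,\Phi(\omega ao)\le\Phi(\omega),
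\end{equation}
where the sum runs over outcomes of positive probability. Thus $\Phi$ is a nonnegative supermartingale under every policy.

\subsection{Metric Entropy of Plausible Beliefs}

\begin{theorem}[Covering bound]\label{thm:cover}
Let $0<\delta<1$ and $s\ge16+\log(M/\delta)$. The posteriors of all $\delta$-plausible histories, of all lengths, can be covered by
\[
\exp\bigl(O(s^{D+1}/\log^Ds)\bigr)
\]
balls of $\ell_1$ radius $\delta$.
\end{theorem}

\begin{proof}
Fix a plausible history, write its factors as $\ell_1,\dots,\ell_t$, and put $F=L_\omega/Z_\omega$. Then $F\le M^2/\delta\le e^{2s}$ at every hypothesis and every midpoint. We describe, in $O(s^{D+1}/\log^Ds)$ bits, a function $\hat F$ with $|F(x_i)-\hat F(x_i)|\le\delta$ for all $i$. This suffices because $b_\omega(i)=p_iF(x_i)$.

\emph{Coordinates.} Call $x_i$ a core point if $F(x_i)\ge\delta$. Core points exist because $\sum_ip_iF(x_i)=1$. Choose core points $y_0,\dots,y_m$, with $m\le D$, that span a simplex of maximum volume in the affine hull of the core. By Cramer's rule, all core points lie in
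\[
Q=\Bigl\{y_0+\sum_{j=1}^mz_j(y_j-y_0):z\in[-1,1]^m\Bigr\}.
\]
Naming $Q$ takes $O(s)$ bits. Set $\hat F=0$ outside $Q$. On $Q$,
\[
F=F(y_0)\prod_r(1+u_r\cdot z),\qquad u_{rj}=\frac{\ell_r(y_j)}{\ell_r(y_0)}-1>-1.
\]

\emph{Total variation of the factors.} Put $v_{rj}=\log(1+u_{rj})$. Each factor is affine, so for every $j$,
\[
\prod_r\cosh\frac{v_{rj}}2=\frac{F((y_0+y_j)/2)}{\sqrt{F(y_0)F(y_j)}}\le e^{3s},
\qquad
\Bigl|\sum_rv_{rj}\Bigr|=\Bigl|\log\frac{F(y_j)}{F(y_0)}\Bigr|\le3s.
\]
The function $\log\cosh(v/2)$ is at least a constant times $\min\{v^2,|v|\}$. Therefore
\begin{equation}\label{eq:budget}
\sum_r\min\{\|v_r\|_\infty^2,\|v_r\|_\infty\}=O(s).
\end{equation}
Let $\eta=s^{-1/4}\le1/2$. Call a factor light if $\|u_r\|_1\le\eta$, and heavy otherwise. A heavy factor has $\|v_r\|_\infty\ge\eta/(2D)$. A light factor has $|v_{rj}|\le1$, $|u_{rj}|\le2|v_{rj}|$ and $|u_{rj}-v_{rj}|\le u_{rj}^2$. By \eqref{eq:budget}, there are $O(s^{3/2})$ heavy factors, and
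\begin{equation}\label{eq:hl}
\sum_{\rm heavy}\|v_r\|_1=O(s^{5/4}),\qquad
\sum_{\rm light}\|u_r\|_1^2=O(s),\qquad
\Bigl\|\sum_{\rm light}u_r\Bigr\|_1=O(s^{5/4}).
\end{equation}
The last estimate follows from the first two and the bound on $\sum_rv_{rj}$.

\emph{Light factors.} Let $G(z)=\log F(y_0)+\sum_{\rm light}\log(1+u_r\cdot z)$. On the cube, its Taylor polynomial of degree $k$ has error at most
\[
\sum_{\rm light}\sum_{q>k}\|u_r\|_1^q=O(s\eta^{k-1}).
\]
Some $k=O(s/\log s)$ makes this at most $e^{-4s}$. By \eqref{eq:hl}, the absolute values of the Taylor coefficients sum to $O(s^{5/4})$. Round each coefficient to a multiple of $e^{-4s}/(k+1)^D$. The resulting polynomial $\hat G$ satisfies $|G-\hat G|\le2e^{-4s}$ and $|\hat G|=O(s^{5/4})$ on the cube. It is described by $O(k^Ds)$ bits.

\emph{Heavy factors.} Let $P(z)=\prod_{\rm heavy}(1+u_r\cdot z)$. Since $1+\|u_r\|_1\le e^{\|v_r\|_1}$, we have $\prod_{\rm heavy}(1+\|u_r\|_1)\le e^{O(s^{5/4})}$. Round each $u_{rj}$ toward zero to a multiple of $e^{-Cs^{5/4}}$, and let $\hat P$ be the new product. Replacing the factors one at a time shows that $|P-\hat P|e^{\hat G}\le\delta/2$ on the cube, if the constant $C$ is large. The description of $\hat P$ takes $O(s^{3/2}s^{5/4})$ bits. This is within the budget because $D\ge3$.

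Set $\hat F=\hat Pe^{\hat G}$ on $Q$. At every hypothesis in $Q$,
\[
|F-\hat F|\le F\,|1-e^{\hat G-G}|+|P-\hat P|e^{\hat G}\le4e^{-2s}+\delta/2\le\delta.\qedhere
\]
\end{proof}

The key estimate is \eqref{eq:budget}. If many outcomes separated two surviving hypotheses sharply, their mixture would explain the data far better than the prior does. By \eqref{eq:super}, this rarely happens under any policy.

\subsection{The Planner and Its Approximation Error}

Plausibility depends on the history as well as the posterior, so a careless projection could destroy \eqref{eq:super}. We avoid this by projecting only onto histories with no larger value of $\Phi$.

\paragraph{Algorithm 1 (offline planning with parameter $\delta$).}
\begin{enumerate}
\item Set $B_0=\{\emptyset\}$.
\item For $t=0,\dots,H-1$, list all positive-probability extensions $\omega ao$ of the histories $\omega\in B_t$. Discard those that are not $\delta$-plausible, and scan the rest in nondecreasing order of $\Phi$. If the posterior of an extension is within $\ell_1$ distance $2\delta$ of that of a history already in $B_{t+1}$, let $\Proj$ send the extension to that history. Otherwise add the extension to $B_{t+1}$ and let $\Proj$ fix it.
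\item Set $\hat V_H(\omega)=\StopVal(b_\omega)$. For $t=H-1,\dots,0$ and $\omega\in B_t$, compute
\[
\max\Bigl\{\StopVal(b_\omega),\ -c+\max_a\sum_{o\text{ kept}}\Pr(o\mid b_\omega,a)\hat V_{t+1}(\Proj(\omega ao))\Bigr\}.
\]
Store a maximizing action. Let $\hat V_t(\omega)$ be the value rounded down to a multiple of $\delta$.
\end{enumerate}
Online, the controller holds a history $\omega\in B_t$, takes the stored action, and moves to $\Proj(\omega ao)$. If that projection is undefined, it stops with an arbitrary declaration.

\begin{proposition}[Error and cost of the planner]\label{prop:dp}
Let $\delta=\eps/(6\Gamma H)$ and $s\ge16+\log(M/\delta)$. Then $|\hat V_0(\emptyset)-\OPT|\le\eps$, and the controller is $\eps$-optimal. The running time is polynomial in $|\I|$, $1/\eps$ and
\[
\max_t|B_t|\le\exp\bigl(O(s\min\{M,(s/\log s)^D\})\bigr).
\]
\end{proposition}

\begin{proof}
The posteriors in $B_t$ are more than $2\delta$ apart. Theorem~\ref{thm:cover} and the volume bound $(O(1/\delta))^M$ give the estimate on $|B_t|$. Rounding keeps all bit lengths polynomial.

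We claim that, for $\omega\in B_t$,
\[
V_t(b_\omega)\le\hat V_t(\omega)+\delta\Phi(\omega)+3\Gamma\delta(H-t).
\]
This holds at $t=H$. For the induction step, a discarded extension $\omega'$ has $V_{t+1}(b_{\omega'})\le1\le\delta\Phi(\omega')$. For a kept extension, projection changes $V_{t+1}$ by at most $2\Gamma\delta$ and does not increase $\Phi$. Average over the outcomes, apply \eqref{eq:super}, and add $\delta$ for rounding.

Now let $\alpha_\omega(i)\in[-cH,1]$ be the remaining return of the controller started at $\omega$ when the hypothesis is $i$. If it measures $a$, then
\[
b_\omega\cdot\alpha_\omega\ge-c+\sum_{o\text{ kept}}\Pr(o\mid b_\omega,a)\,b_{\omega ao}\cdot\alpha_{\Proj(\omega ao)}.
\]
Replacing $b_{\omega ao}$ by the posterior of its projection changes the right side by at most $2\Gamma\delta$. Induction gives $b_\omega\cdot\alpha_\omega\ge\hat V_t(\omega)-2\Gamma\delta(H-t)$. At the empty history,
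\[
\hat V_0(\emptyset)-2\Gamma\delta H\le p\cdot\alpha_\emptyset\le\OPT\le\hat V_0(\emptyset)+4\Gamma\delta H.\qedhere
\]
\end{proof}

Together with Lemma~\ref{lem:basic}(a), this already gives a planner that is quasi-polynomial in $M$, $H$ and $1/\eps$. The next section removes $M$ and $H$ from the parameter $s$.

\section{Reduction to Small Ensembles and Short Horizons}

The plan is to spend a small fraction of the copies locating the hypothesis in a cluster of diameter about $H^{-1/2}$. Inside a cluster, few hypotheses are distinguishable and the measurement needs to be changed only rarely.

\subsection{Geometry Induced by the Library}

On the convex hull of the hypotheses, define
\[
\dist(x,y)^2=\max_a\sum_o\frac{(\ell_{a,o}(x)-\ell_{a,o}(y))^2}{\ell_{a,o}(x)+\ell_{a,o}(y)},
\]
with $0/0=0$. This is a pseudometric, because
\[
\frac{(P-Q)^2}{P+Q}=2\int_0^\infty(Pe^{-Pt}-Qe^{-Qt})^2\,dt\qquad(P,Q\ge0).
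\]
It is bounded by $2$, and it dominates the Hellinger distance used in Lemma~\ref{lem:basic}(b). Its square is jointly convex and can be computed exactly at rational points.

\begin{lemma}[Packing]\label{lem:pack}
Let $0<\theta\le1$. A set of diameter at most $\rho$ contains at most $(2/\theta)^{2D}$ points at pairwise distances greater than $\theta\rho$.
\end{lemma}

\begin{proof}
The convex hull $K$ of the set also has diameter at most $\rho$. Put $\lambda=\theta^2/4$. By convexity, $y+\lambda(K-y)$ lies in $K$ and within distance $\theta\rho/2$ of $y$. For separated points $y$ these sets are disjoint. Each occupies at least a fraction $\lambda^D$ of the volume of $K$ in its affine hull.
\end{proof}

\subsection{Localization of the Hidden State}

\begin{lemma}[Clusters]\label{lem:cluster}
Let $0<r\le1$ and $0<\beta<1$. In polynomial time one can find sets of hypotheses of diameter $O(r/\beta^2)$, at pairwise distances greater than $r$, whose total prior mass is at least $1-\beta$. There is also a procedure using $O(1/(\beta r^2))$ measurements that, under any hypothesis in one of these sets, names its set with probability at least $1-\beta$.
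\end{lemma}

\begin{proof}
Among the remaining hypotheses, choose a center whose ball of radius $r$ has the largest remaining mass. Let $X_j$ be the remaining hypotheses within distance $jr$ of it. Take the least $j\ge1$ with $p(X_{j+1})\le(1+\beta)p(X_j)$. Make $X_j$ a cluster, remove $X_{j+1}$, and repeat. The claims on separation and mass follow. By Lemma~\ref{lem:pack}, $X_j$ is covered by $(4j)^{2D}$ balls of radius $r$ centered in $X_j$. Hence $(1+\beta)^{j-1}\le(4j)^{2D}$, which gives $j=O(\beta^{-2})$.

For the second claim we need a robust test. For distributions $P,Q$, put $\phi=(P-Q)/(P+Q)$ and $\Delta=\sum(P-Q)^2/(P+Q)$. Then $\E_P\phi=\Delta/2$ and $\E_P\phi^2\le\Delta$. Suppose that $|\sqrt{P'}-\sqrt P|\le\sqrt\Delta/10$. Since $\|\phi\|_\infty\le1$, we get $|\phi\sqrt{P'}|\le1.1\sqrt\Delta$, and
\[
|\E_{P'}\phi-\E_P\phi|\le|\sqrt{P'}-\sqrt P|\;|\phi(\sqrt{P'}+\sqrt P)|\le0.21\Delta.
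\]
By Chebyshev's inequality, the sum of $\phi$ over $N$ samples from $P'$ is positive except with probability $32/(N\Delta)$. The symmetric statement holds near $Q$.

Run stages with $\rho=2,1,1/2,\dots$ as long as $\rho>r$, maintaining a candidate set of diameter at most $\rho$. In a stage, choose a maximal subset with pairwise distances greater than $\rho/40$. It has $O(1)$ points. For each pair of these points at distance at least $\rho/4$, apply the test with an action attaining their distance and with $N=\lceil C/(\beta r\rho)\rceil$, and eliminate the loser. Keep the candidates within $\rho/40$ of a survivor. They have diameter at most $\rho/2$.

If the true hypothesis is a candidate and $C$ is large, its nearest chosen point survives except with probability $\beta r/(2\rho)$. Summing over the stages gives failure probability at most $\beta$ and $O(1/(\beta r^2))$ measurements. The final candidate set has diameter at most $r$, so it meets at most one cluster.
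\end{proof}

The next lemma shows that the copies spent on localization can be spared.

\begin{lemma}[Shortening the horizon]\label{lem:skip}
For every integer $1\le J\le H$,
\[
\OPT_{H-\lfloor H/J\rfloor}\ge\OPT_H-\Gamma\sqrt{(\log M)/(2J)}.
\]
\end{lemma}

\begin{proof}
Pad the transcript of an optimal policy with blanks after it stops. Consider its first $J$ blocks of length $\lfloor H/J\rfloor$. By the chain rule, some block has mutual information at most $(\log M)/J$ with the hidden index, conditionally on the earlier blocks. Generate that block from its conditional law given the earlier blocks, without measuring, and then resume the policy. By Pinsker's inequality, the joint law of the index and the transcript changes by at most $\sqrt{(\log M)/(2J)}$ in total variation. The simulated measurements cost nothing, which can only increase the return.
\end{proof}

\subsection{Batching Error}

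We first choose coordinates in a cluster. Take hypotheses $y_0,\dots,y_m$ spanning a maximum-volume simplex in the affine hull of the cluster. Let $\nu_a$ be the outcome distribution of action $a$ at its centroid. Replace each hypothesis by its vector of barycentric coordinates divided by $D+1$, and put
\[
u_j(o)=(D+1)\bigl(\ell_{a,o}(y_j)/\nu_a(o)-1\bigr),\qquad j=0,\dots,m.
\]
Outcomes with $\nu_a(o)=0$ never occur in the cluster. Barycentric coordinates lie in $[-1,1]$, and $\ell_{a,o}(y_j)\le(D+1)\nu_a(o)$. It follows that $|u|=O(1)$ and that $\E_{\nu_a}|u|^2$ is at most a constant times the squared diameter. A cluster of squared diameter $O(\Lambda/H)$ thus has, after adjusting $\Lambda\ge1$ by a constant factor, the \emph{local form}
\begin{equation}\label{eq:local}
\ell_{a,o}(x_i)=\nu_a(o)(1+u(o)\cdot x_i),\qquad |x_i|\le1,\qquad \E_{\nu_a}u=0,\qquad \E_{\nu_a}|u|^2\le\Lambda/H.
\end{equation}

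Fix positive integers $n,R$ with $nR\le H$ and $h:=n\Lambda/H\le1$. In the \emph{batched problem}, one step repeats a chosen measurement $n$ times and costs $cn$, and the horizon is $R$.

\begin{proposition}[Batching]\label{prop:batch}
Assume \eqref{eq:local}. For every $0<\sigma\le1/2$, the value of the batched problem is at least
\[
\OPT_{nR}-cn-O\bigl(\Gamma(\sigma+\Lambda\sqrt h/\sigma^2)\bigr).
\]
\end{proposition}

\begin{proof}
We use unnormalized beliefs $f\in\R_{\ge0}^M$. Put $f^u_i=f_i(1+u\cdot x_i)$ and $T_aF(f)=\E_{\nu_a}F(f^u)$. The batched values with $k$ steps remaining are
\[
W_0=\StopVal,\qquad W_{k+1}(f)=\max\{\StopVal(f),\,-cn\|f\|_1+\max_aT_a^nW_k(f)\}.
\]
For $k\le R$, each $W_k$ is a maximum of linear functions with coefficients in $[-cH,1]$, so it is $\Gamma$-Lipschitz.

\emph{Smoothing.} Let $G=(G_q)_{q\ge1}$, where $G_q$ is a tensor of order $q$ and all entries are independent standard Gaussians. Define
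\[
g_i=\sigma\sum_{q\ge1}\frac{\langle G_q,x_i^{\otimes q}\rangle}q,\qquad
\mu_i=\frac{e^{g_i}}{\E e^{g_i}},\qquad F_k(f)=\E\,W_k(f\mu),
\]
where $f\mu$ is the coordinatewise product. Since $\operatorname{Var}g_i\le2\sigma^2$, we have $\|\mu_i-1\|_{L^2}\le2\sigma$ and $\|\mu_i\|_{L^2}\le2$. Thus $F_k$ is $\Gamma$-Lipschitz and $|F_k(f)-W_k(f)|\le2\Gamma\sigma\|f\|_1$. Multiplication by $\mu$ commutes with $f\mapsto f^u$, and $\StopVal$ is convex. Hence
\begin{equation}\label{eq:supersol}
F_k\ge\StopVal,\qquad F_{k+1}(f)\ge-cn\|f\|_1+T_a^nF_k(f)\quad\text{for all }a.
\end{equation}

\emph{Regularity.} Fix $k$ and put $\mathcal L_a=T_aF_k-F_k$. We claim that $\mathcal L_a$ is $O(\Gamma\Lambda/(H\sigma^2))$-Lipschitz. Since $\E_{\nu_a}u=0$, it suffices to show that
\begin{equation}\label{eq:rem}
f\longmapsto F_k(f^u)-F_k(f)-\sigma^{-1}\E[W_k(f\mu)\,u\cdot G_1]
\end{equation}
is $O(\Gamma|u|^2/\sigma^2)$-Lipschitz for each outcome vector $u$. By Cauchy--Schwarz, $f\mapsto\E[W_k(f\mu)\chi]$ is $2\Gamma\|\chi\|_{L^2}$-Lipschitz for any $\chi\in L^2$. For $|u|>\sigma$, the claim follows by bounding the three terms of \eqref{eq:rem} separately.

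For $|u|\le\sigma$, let $\theta=\sigma^{-1}((-1)^{q-1}u^{\otimes q})_{q\ge1}$. Then $|\theta|^2\le\frac43|u|^2/\sigma^2$. Shifting $G$ by $\theta$ adds $\log(1+u\cdot x_i)$ to $g_i$. By the Gaussian shift formula, \eqref{eq:rem} equals $\E[W_k(f\mu)\chi]$ with
\[
\chi=\bigl(e^{\langle\theta,G\rangle-|\theta|^2/2}-1-\langle\theta,G\rangle\bigr)+\bigl(\langle\theta,G\rangle-u\cdot G_1/\sigma\bigr).
\]
The first bracket has squared $L^2$ norm $e^{|\theta|^2}-1-|\theta|^2=O(|\theta|^4)$. The second has $L^2$ norm $O(|u|^2/\sigma)$. This proves the claim.

\emph{Comparison.} Starting from $f$, choose $n$ actions $a_t$ adaptively, draw each outcome from $\nu_{a_t}$, and let $f_t$ be the successive vectors. Each coordinate is a martingale. By \eqref{eq:local}, $\E\|f_t-f\|_1\le\|f\|_1\sqrt{e^h-1}\le\|f\|_1\sqrt{2h}$. Telescoping and the Lipschitz bound give
\[
\Bigl|\E F_k(f_n)-F_k(f)-\sum_{t<n}\E\mathcal L_{a_t}(f)\Bigr|\le e_*\|f\|_1,
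\qquad e_*=O(\Gamma h^{3/2}/\sigma^2).
\]
Apply this to an arbitrary rule and to the constant rule that maximizes $\mathcal L_a(f)$. With \eqref{eq:supersol}, we obtain
\[
-cn\|f\|_1+\E F_k(f_n)\le F_{k+1}(f)+2e_*\|f\|_1.
\]
By induction on $k$, any fully adaptive policy that stops only at multiples of $n$, and by time $nR$, has return at most $F_R(p)+2Re_*$. Delaying a declaration to such a time costs at most $cn$. Since $Rh\le\Lambda$, the result follows.
\end{proof}

\subsection{Linearization Error}

The likelihood of a batch is a product of affine functions. To apply Section~4, we replace it by a single affine function.

\begin{lemma}[Affine model of a batch]\label{lem:lin}
Assume \eqref{eq:local}. In polynomial time one can construct an affine instance with the same hypotheses, horizon $R$ and cost $cn$, whose outcomes are functions of the batch outcomes, with the following property. Its value, and the return of each of its policies, differ from those in the batched problem by $O(\Gamma(M\Lambda\sqrt h)^{1/2})$.
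\end{lemma}

\begin{proof}
Fix an action, and take expectations under $\nu_a^{\otimes n}$. Let $u_1,\dots,u_n$ be the outcome vectors, let $U=\sum_tu_t$, and let $L_i=\prod_t(1+u_t\cdot x_i)$. The terms in the expansion of $L_i$ are orthogonal, so
\[
\E(L_i-1-U\cdot x_i)^2\le e^h-1-h\le h^2.
\]
Round each $u_t$ to a rational lattice of mesh $\Theta(h/n)$, with error at most $h/(2n)$. Let $\hat U$ be the sum of the rounded vectors. Since $|u_t|=O(1)$ and $h/n\ge1/H$, this sum takes $H^{O(1)}$ values. Its law and the conditional mean $\bar U=\E[U\mid\hat U]$ can be computed exactly by convolution. Also $|\bar U-U|\le h$.

Put $A_i=1+\bar U\cdot x_i$. Then $\|L_i-A_i\|_{L^2}\le2h$, $\E A_i=1$ and $\operatorname{Var}A_i\le h$. So $\Pr(A_i<1/2)\le4h$, and Cauchy--Schwarz gives $\E[|L_i-A_i|\mathbf 1(A_i<1/2)]\le4h^{3/2}$. Consequently
\[
\E(A_i)_-\le4h^{3/2},\qquad
\E\bigl(\sqrt{L_i}-\sqrt{(A_i)_+}\bigr)^2\le2\E(L_i-A_i)^2+4h^{3/2}=O(h^{3/2}).
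\]
Let $w=\max_i(A_i)_-$ and $\tilde L_i=(A_i+w)/(1+\E w)$. This is a probability density, it is affine in $x_i$, and it depends on the batch only through $\hat U$. Moreover $\E|\tilde L_i-(A_i)_+|\le2\E w\le8Mh^{3/2}$. Hence
\[
\E\Bigl(\sqrt{L_i}-\sqrt{\tilde L_i}\Bigr)^2=O(Mh^{3/2}).
\]
Lemma~\ref{lem:basic}(b), applied over $R\le\Lambda/h$ steps, gives the stated error. Batches with the same $\hat U$ give the same posterior in the new model, so merging them does not change its value.
\end{proof}

\subsection{Total Reduction Error}

\begin{theorem}[Reduction]\label{thm:kernel}
From an affine instance $\I$, one can compute in time $(|\I|/\eps)^{O(1)}$ at most $M$ affine instances $\mathcal K_X$ and nonnegative weights $p(X)$ of sum at most $1$, such that
\[
\Bigl|\OPT(\I)-\sum_Xp(X)\OPT(\mathcal K_X)\Bigr|=O(\eps).
\]
Each $\mathcal K_X$ has at most $\min\{M,\eps^{-O(1)}\}$ hypotheses, horizon $\eps^{-O(1)}$, and $\Gamma\le2/\eps$. Any $\eps$-optimal policies for the $\mathcal K_X$ yield an explicit $O(\eps)$-optimal policy for $\I$.
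\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}(a), assume $cH\le1/\eps$. To \emph{merge} a set of hypotheses, choose a maximal subset with pairwise distances greater than $\eps^2/\sqrt H$, and move every hypothesis to its nearest chosen point. Combine coinciding hypotheses by adding their priors and averaging their rewards with the prior weights. By Lemma~\ref{lem:basic}(b), every return changes by at most $2\eps$.

Let $C_*$ be a large integer constant. If $H\le\eps^{-2C_*}$, merge the whole ensemble. Lemma~\ref{lem:pack} shows that the result has the required size.

Otherwise put $J=\eps^{-5}$, $\beta=\eps^2$ and $r^2=CJ/(\beta H)\le1$. Choose $C$ so that the procedure of Lemma~\ref{lem:cluster} uses at most $H/(2J)$ measurements. The clusters $X$ have squared diameter $O(\eps^{-15}/H)$. Let $\I_X$ be the instance with the prior conditioned on $X$. Revealing the cluster cannot lower the value, so
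\begin{equation}\label{eq:genie}
\OPT(\I)\le\sum_Xp(X)\OPT(\I_X)+\beta.
\end{equation}
Merge each $\I_X$. It then has $M'=O(\eps^{-19D})$ hypotheses and a local form with $\Lambda=O(\eps^{-15})$. Set
\[
n=\lfloor\eps^{C_*}H\rfloor,\qquad R=\bigl\lceil(H-\lfloor H/J\rfloor)/n\bigr\rceil,\qquad\sigma=\eps^2.
\]
Then $R=O(\eps^{-C_*})$, $nR\le H-H/(2J)$ and $h\le\Lambda\eps^{C_*}$. Let $\mathcal K_X$ be the instance of Lemma~\ref{lem:lin}. Lemma~\ref{lem:skip}, Proposition~\ref{prop:batch} and Lemma~\ref{lem:lin} bound $|\OPT(\I_X)-\OPT(\mathcal K_X)|$ by
\[
2\eps+cn+\Gamma\cdot O\Bigl(\sqrt{(\log M')/J}+\sigma+\Lambda\sqrt h/\sigma^2+(M'\Lambda\sqrt h)^{1/2}\Bigr).
\]
The bounds on $M'$ and $\Lambda$ do not involve $C_*$. So this expression is $O(\eps)$ when $C_*$ is large.

The policy for $\I$ first names a cluster $X$, making an arbitrary choice if the procedure names none. It then runs the policy for $\mathcal K_X$ on fresh batches. It uses at most $H$ copies. Localization costs at most $cH/J\le\eps^4$, and its failures and the omitted hypotheses cost $O(\Gamma\beta)=O(\eps)$. Its return is therefore at least $\sum_Xp(X)\OPT(\mathcal K_X)-O(\eps)$. Together with \eqref{eq:genie}, this proves both claims.
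\end{proof}

\begin{remark}
The resulting policy changes its measurement only $O(\log H)+\eps^{-O(1)}$ times.
\end{remark}

\section{Complexity and Saturation of the Curse of Dimensionality}

\subsection{Offline Planning Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
For a finite library, apply Theorem~\ref{thm:kernel} and run Algorithm~1 on each $\mathcal K_X$. In Proposition~\ref{prop:dp} we may now take $s=\Theta(\log(1/\eps))$. Each grid then has size $\eps^{-O(\min\{M,M_d(\eps)\})}$. The total error is $O(\eps)$, and we divide $\eps$ by a constant.

Now allow all POVMs, and truncate the horizon as in Lemma~\ref{lem:basic}(a). In the Bellman recursion, the contribution of an effect $E_o$ is positively homogeneous in $E_o$. Optimizing over weights $t_o\ge0$ with $\sum_ot_oE_o=I$ is a linear program with $d^2$ equality constraints. So POVMs with $d^2$ outcomes suffice.

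Mix such a POVM with $\{I/d^2\}$, giving the latter weight $\theta=\eps^2/H$. Round the entries of all but one effect to a lattice of mesh $\theta/C$, and obtain the last effect by complement. For large $C$ this is a POVM, and every outcome distribution moves by $O(\theta)$ in total variation. The value changes by $O(\Gamma H\theta)=O(\eps)$. The lattice POVMs form a library of size $(H/\eps)^{O(1)}$, to which the finite case applies.
\end{proof}

Theorem~\ref{thm:cover} describes a posterior by about $M_d(\eps)$ numbers of $O(\log(1/\eps))$ bits each. The rest of this section shows that a hard instance can use all of these bits.

\subsection{A Game on the Coefficients of the Likelihood}

Fix integers $K\ge2$ and $w\ge K\log_2K$, and a 3-CNF formula on $K^Dw$ variables with no repeated clauses. Call a quantity \emph{moderate} if its absolute value is $2^{O(w)}$. In particular, $K^{O(K)}$ and the number of clauses are moderate. Put
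\[
\mathcal G=\{1,\dots,K\}^D,\qquad T=K^D,\qquad H=T+1,\qquad k=DK.
\]
Divide the variables into blocks of $w$ bits, one for each \emph{slot} $g\in\mathcal G$. An assignment is a choice of $v_g\in\{0,\dots,2^w-1\}$ for every slot.

For vectors $u_1,\dots,u_t\in\R^D$, define
\[
P_t(x)=\prod_{r\le t}(1+u_r\cdot x),\qquad P^\circ(x)=\prod_{g\in\mathcal G}(1+g\cdot x).
\]
For a multi-index $\alpha$, write $|\alpha|$ for its total degree and $[x^\alpha]P$ for the coefficient of $x^\alpha$. A \emph{form} is a rational linear combination of the coefficients with $|\alpha|\le k$. Since $P_t(0)=1$, constants count as forms.

There is one \emph{question} for each $\alpha$ with $|\alpha|\le k$, and one for each clause. Repeat a question if necessary so that their number $N$ is odd, and index them by residues modulo $N$. Put
\[
\vartheta=\frac1{100NH},\qquad \zeta=\frac1{N2^{C_1w}},\qquad\kappa=\frac1{2T},
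\]
where $C_1$ is a large integer constant.

\paragraph{Moves.} A move is a pair $(g,v)$, which we think of as writing $v$ in slot $g$. It produces the random vector $u=z+\zeta^2\xi\,\mathbf e_2$. Here $\xi$ is a fresh uniform integer with $|\xi|\le(N-1)/2$, independent of $z$. With probability $1-\kappa$ the outcome is \emph{regular}, and
\[
z=z^*:=g+\zeta v\,\mathbf e_1+\zeta^2\mathbf e_3.
\]
Otherwise $z=Rz'$, where $R=C_0KT$ and $z'\in\{-1,0,1\}^D$. We choose the law of $z'$ so that, for every move,
\begin{equation}\label{eq:moments}
\E z=0,\qquad\E zz^{\mathsf T}=\Sigma:=\tfrac23\kappa R^2I.
\end{equation}
This requires $\E z'=-(1-\kappa)z^*/(\kappa R)$ and $\E z'z'^{\mathsf T}=\frac23I-(1-\kappa)z^*z^{*\mathsf T}/(\kappa R^2)$. These moments are within $O(1/C_0)$ of those of the uniform law. Monomials of degree at most $2$ are linearly independent on $\{-1,0,1\}^D$. So for a large integer constant $C_0$, a small rational perturbation of the uniform law has the required moments.

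\begin{lemma}[Decoding]\label{lem:decode}
For $C_1$ large, there are forms $\Val_g$ with moderate coefficients such that the following holds after any $T$ regular outcomes.
\begin{enumerate}
\item[(a)] Each $[x^\alpha]P_T$ with $|\alpha|\le k$ is within $\vartheta$ of an integer determined by the moves. These integers all agree with the coefficients of $P^\circ$ if and only if every slot was written exactly once.
\item[(b)] In that case, $\Val_g(P_T)$ is within $\vartheta$ of the value written in slot $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the moves be $(g_r,v_r)$. A coefficient of degree at most $k$ is a sum of at most $(2DT)^k$ products. Each product has at most $k$ factors, taken from the coordinates of the $g_r$ and from $\zeta v_r$, $\zeta^2\xi_r$ and $\zeta^2$. The last three kinds have absolute value at most $1$. Therefore, coefficientwise through degree $k$,
\begin{equation}\label{eq:expand}
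P_T(x)=\prod_r(1+g_r\cdot x)\Bigl(1+\zeta x_1\sum_r\frac{v_r}{1+g_r\cdot x}\Bigr)\pm\zeta^22^{O(w)}.
\end{equation}
The implied constant does not depend on $C_1$. The first-order term has coefficients at most $\zeta2^{O(w)}$, which gives the first claim in (a).

Suppose that $\prod_r(1+g_r\cdot x)$ and $P^\circ$ agree through degree $k$. Taking formal logarithms gives $\sum_rg_r^\alpha=\sum_{g\in\mathcal G}g^\alpha$ for $1\le|\alpha|\le k$, and this also holds for $\alpha=0$. Let $\lambda_g(u)=\sum_\alpha\lambda_{g,\alpha}u^\alpha$ be the tensor Lagrange polynomial of the point $g$ in $\mathcal G$. It has degree at most $D(K-1)<k$ and moderate coefficients. We get $\sum_r\lambda_g(g_r)=1$, so slot $g$ is written once. The converse is immediate.

For (b), divide \eqref{eq:expand} by $P^\circ$. The series $1/P^\circ$ has moderate coefficients through degree $k$, and $[x^\alpha](1+g\cdot x)^{-1}=(-1)^{|\alpha|}\frac{|\alpha|!}{\alpha!}g^\alpha$. Hence the form
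\[
\Val_g(P)=\zeta^{-1}\sum_\alpha(-1)^{|\alpha|}\frac{\alpha!}{|\alpha|!}\lambda_{g,\alpha}\,[x_1x^\alpha]\frac P{P^\circ}
\]
returns the value in slot $g$ with error $\zeta2^{O(w)}$. This is at most $\vartheta$ for large $C_1$.
\end{proof}

\paragraph{Questions and answers.} Question $m$ consists of a triple $F_m$ of forms and a set of accepted integer triples. For an index $\alpha$, the triple is $([x^\alpha]P,0,0)$, and only $([x^\alpha]P^\circ,0,0)$ is accepted. For a clause, the triple lists $\Val_g$ for the slots of its three variables. It accepts the triples of slot values that satisfy the clause.

Define also the pair of forms $S(P)=\zeta^{-2}([x_2]P,[x_3]P)$. After any outcomes, $S=(S_1,S_2)$ is an integer pair, and
\[
S_1\equiv\sum_r\xi_r\pmod N,\qquad S_2\equiv\#\{\text{regular outcomes}\}\pmod{\zeta^{-2}}.
\]
So $S_1$ selects a random question and $S_2$ is a clock. We take $C_1$ large enough that $\zeta^{-2}>T$.

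Let $B$ be a moderate integer such that all entries of $S(P_t)$ and $F_m(P_t)$, for $t\le T$, have absolute value at most $B-1$. An \emph{answer} is a pair $j=(s,f)\in\mathbb Z^2\times\vartheta\mathbb Z^3$ with entries in $[-B,B]$. With $m=s_1\bmod N$, its payoff is the form
\[
\mathcal A_j(P)=100B^2\bigl(2s\cdot S(P)-|s|^2\bigr)+4\bigl(2f\cdot F_m(P)-|f|^2\bigr)+\chi(s,f).
\]
Here $\chi(s,f)=1$ if $s_2\equiv T\pmod{\zeta^{-2}}$ and question $m$ accepts $f$, and $\chi(s,f)=0$ otherwise. The number of answers and all coefficients of the $\mathcal A_j$ are moderate. The value of the game is
\[
\Omega=\max\ \E\sum_{t=0}^T\max_j\mathcal A_j(P_t),
\]
where the outer maximum is over adaptive choices of $T$ moves. Let $\Omega'$ be the value of the \emph{reference game}, in which every question accepts every integer triple.

\begin{lemma}[Gap]\label{lem:gap}
If the formula is satisfiable, then $|\Omega'-\Omega|\le1/(8N)$. Otherwise $\Omega'-\Omega\ge3/(8N)$.
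\end{lemma}

\begin{proof}
The last two terms of $\mathcal A_j$ total at most $37B^2$ in absolute value. So a best answer has $s=S$. With $m=S_1\bmod N$, completing squares gives
\[
\max_j\mathcal A_j(P_t)=100B^2|S|^2+4|F_m|^2+\mathcal R_t,\qquad
\mathcal R_t=\max_f\bigl(\chi(S,f)-4|f-F_m|^2\bigr).
\]
Condition on the whole sequence $\xi=(\xi_r)$. By \eqref{eq:moments}, under every strategy,
\[
\E[P_t(x)P_t(x')\mid\xi]=\prod_{r\le t}\bigl((1+\zeta^2\xi_rx_2)(1+\zeta^2\xi_rx'_2)+x^{\mathsf T}\Sigma x'\bigr).
\]
Thus the conditional second moments of the coefficients of $P_t$ do not depend on the strategy. Since $m$ is a function of $\xi$, the two quadratic terms contribute a constant $\Omega_0$. It is the same in both games.

We always have $-12\vartheta^2\le\mathcal R_t\le1$. Also $\mathcal R_t\le0$ unless $t=T$ and all outcomes are regular. That event has probability $\varrho=(1-\kappa)^T\ge1/2$ under every strategy. So both values are at most $\Omega_0+\varrho$.

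If the formula is satisfiable, write a satisfying assignment. By Lemma~\ref{lem:decode}, $\mathcal R_T\ge1-12\vartheta^2$ on the regular event. Hence $\Omega\ge\Omega_0+\varrho-12H\vartheta^2\ge\Omega_0+\varrho-1/(8N)$. Writing any assignment gives the same lower bound for $\Omega'$, for every formula.

Suppose now that the formula is unsatisfiable. Condition on the regular event and on the $T$ moves. By Lemma~\ref{lem:decode}, some question determined by the moves has its triple within $\vartheta$, in each coordinate, of a rejected integer triple. Every accepted triple is then at distance at least $1/2$. So $\mathcal R_T\le0$ when $m$ is that question. The variable $\xi_T$ is drawn after the last move is chosen, so $m$ is conditionally uniform. Therefore $\Omega\le\Omega_0+\varrho(1-1/N)\le\Omega_0+\varrho-1/(2N)$.
\end{proof}

\subsection{Realization by Minimum-Error Discrimination}

Minimum-error discrimination has no adjustable payoffs. We create them with a rare measurement whose outcome determines the most likely hypothesis.

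\begin{theorem}[Reduction from satisfiability]\label{thm:red}
There is an integer constant $C$ with the following property. Let $K\ge2$ and $w\ge K\log_2K$. From a 3-CNF formula on $K^Dw$ variables, one can construct in time $2^{Cw}$ two minimum-error instances in dimension $d$, with $c=0$, $M,H\le CK^D$ and size at most $2^{Cw}$. Approximations of their values to within $2^{-Cw}$ decide satisfiability by a single comparison.
\end{theorem}

\begin{proof}
\emph{States.} Choose bases $(X_i)$ and $(X_i')$ of the traceless Hermitian matrices, with rational real and imaginary parts, such that $\Tr(X_iX'_{i'})=\mathbf 1(i=i')$. Put $\rho(x)=I/d+\sum_ix_iX_i$, and identify the affine function $a+u\cdot x$ with the operator $aI+\sum_iu_iX_i'$. For some rational constant $0<\beta_0\le1/D$, the matrix $\rho(x)$ is a state when $\|x\|_\infty\le\beta_0$, and the operator is positive semidefinite when $\|u\|_\infty\le\beta_0a$. Such functions form a POVM whenever they sum to $1$.

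Let $\mu=\beta_0/(4(2k+1))$, $\tau=\mu^2/2$ and $\mathcal Y=\mu\{1,\dots,2k+1\}^D$. The hypotheses are the states $\rho(x)$ for $x\in\{0\}\cup\mathcal Y$. The prior is $\pi/Z$, where $Z$ normalizes the weights
\[
\pi(0)=1+\tau,\qquad\pi(y)=\frac1{1+|y|^2}\quad(y\in\mathcal Y).
\]
For $y\in\mathcal Y$, the function $\ell_y(x)=1-|y|^2+2y\cdot x$ corresponds to a positive semidefinite operator. For $x\in\mathcal Y$ we have $\pi(x)\ell_y(x)=1-|x-y|^2/(1+|x|^2)$, while $\pi(0)\ell_y(0)\le(1+\tau)(1-2\tau)$. Thus
\begin{equation}\label{eq:margin}
\pi(y)\ell_y(y)=1,\qquad\pi(x)\ell_y(x)\le1-\tau\quad\text{for every hypothesis }x\ne y.
\end{equation}

\emph{Weak measurements.} Put $\eta=2^{-\lceil C_2w/K\rceil}\le K^{-C_2}$, where $C_2$ is a large constant. A move whose vector has law $\nu$ becomes the POVM with effects $\nu(u)(1+\eta u\cdot x)$. These sum to $1$ because $\E u=0$. After $t$ such measurements, the likelihood ratio of $x$ to $0$ is $P_t(\eta x)$. Over $H$ steps, $\sum_r\eta\|u_r\|_1\le\eta K^{O(1)}$. So for large $C_2$ the effects are positive semidefinite and $|P_t(\eta x)-1|\le\tau/10$ at every hypothesis.

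\emph{Payoffs as weights.} Write $\mathcal A_j(P)=a_0+\sum_{1\le|\alpha|\le k}a_\alpha[x^\alpha]P$. By tensor interpolation, there is a function $\psi_j:\mathcal Y\to\mathbb Q$ whose moments $m_\alpha=\sum_y\psi_j(y)y^\alpha$, for $\alpha\in\{0,\dots,2k\}^D$, are
\[
m_\alpha=a_\alpha\eta^{-|\alpha|}\ \ (1\le|\alpha|\le k),\qquad
m_\alpha=0\ \ (|\alpha|>k),\qquad
m_0=\frac{(1+\tau)\sum_im_{2\mathbf e_i}-a_0}\tau.
\]
The Lagrange polynomials of $\mathcal Y$ have coefficients of size $K^{O(K)}$. Hence $\|\psi_j\|_1\le2^{O(w)}\eta^{-k}$, with an implied constant independent of $C_2$. On $\mathcal Y$, the terms of $P_t(\eta y)$ of degree above $2k$ sum to at most $(\eta K^{O(1)})^{2k+1}$ in absolute value. The other terms are handled exactly by the prescribed moments. Therefore
\begin{equation}\label{eq:payoff}
\Bigl|\sum_y\psi_j(y)\bigl(P_t(\eta y)-(1+\tau)(1-|y|^2)\bigr)-\mathcal A_j(P_t)\Bigr|\le2^{O(w)}\eta^k\le\vartheta
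\end{equation}
for large $C_2$. Once $C_2$ is fixed, $\eta^{-k}$ and all values of $\psi_j$ are moderate.

\emph{Readout measurements.} Let $\phi_0$ be a moderate common bound on all $|\psi_j(y)|$, and put $\phi_j=\phi_0+\psi_j\ge0$. The readout POVM of answer $j$ has an effect $\gamma\phi_j(y)\ell_y$ for each $y\in\mathcal Y$, and a \emph{blank} effect $1-\gamma\sum_y\phi_j(y)\ell_y$. Choose $0<\gamma<1$, with $1/\gamma$ moderate, so that the blank effect is positive semidefinite and has probability at least $1-\tau/10$ under every hypothesis.

The library has one POVM for each pair of a move and an answer. It performs the readout with probability $q=\gamma/(200ZNH^2)$, and the weak measurement otherwise. The horizon is $H=T+1$ and $c=0$.

\emph{The value.} We may assume that the agent measures $H$ times and declares a most likely hypothesis. The times of the readouts are independent of the hypothesis and of the policy. Two or more readouts occur with probability at most $H^2q^2$.

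If there is at most one readout, the weak outcomes and a possible blank multiply the posterior weights by factors in $[1-\tau/4,1+\tau/4]$, up to a common constant. By \eqref{eq:margin} and the choice of $\pi(0)$, the agent then declares $y$ after a readout with outcome $y$, and declares $0$ otherwise. With no readout, the success probability is $\pi(0)/Z$.

Condition on a single readout, at step $t+1$, and let $j$ be the answer chosen there. The success probability is
\[
\frac{\pi(0)}Z+\frac\gamma Z\,\E\sum_y\phi_j(y)\bigl(P_t(\eta y)-(1+\tau)(1-|y|^2)\bigr).
\]
The expectation is under hypothesis $0$, where the first $t$ vectors have exactly their law in the game. Since $\E P_t(\eta y)=1$, the contribution of $\phi_0$ does not depend on the policy. The choices of a policy before its first readout are precisely a strategy for the moves and answers of the game.

Put $\Xi=q(1-q)^T\gamma/Z$, so that $H^2q^2\le\Xi/(100N)$. Summing over $t$ and using \eqref{eq:payoff} gives
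\[
|\OPT-V^\circ-\Xi\,\Omega|\le\Xi H\vartheta+H^2q^2\le\frac{\Xi}{50N},
\]
where the constant $V^\circ$ does not depend on which triples are accepted.

Build the second instance from the reference game, using the same $\eta,\phi_0,\gamma$ and $q$. Approximate both values to within $\Xi/(100N)$, whose reciprocal is moderate. The difference of the approximations, divided by $\Xi$, is within $0.06/N$ of $\Omega'-\Omega$. By Lemma~\ref{lem:gap}, it exceeds $1/(4N)$ exactly when the formula is unsatisfiable. The numbers of actions and outcomes are moderate, and every entry has $w^{O(1)}$ bits. So the construction takes time $2^{O(w)}$.
\end{proof}

\subsection{Optimality of the Exponent}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Given a formula on $n$ variables, take the least $K\ge2$ such that $K^Dw\ge n$ for $w=K\lceil\log_2K\rceil$, and add unused variables. Then $K^Dw=O(n)$. For $\eps=2^{-Cw}$ we have $M_d(\eps)=\Theta(K^D)$. By Theorem~\ref{thm:red}, an algorithm with running time $|\I|^{O(1)}\eps^{-o(M_d(\eps))}$ would decide the formula in time $2^{O(w)+o(K^Dw)}=2^{o(n)}$. This contradicts ETH.

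For the second statement, fix a large $M$ and take the largest $K$ with $CK^D\le M$. Then $M\le C2^DK^D$. For large $n$, put $w=\lceil n/K^D\rceil$. An algorithm with running time $O(\eps^{-c_dM})$ would decide the formula in time
\[
O\bigl(2^{Cw(1+c_dM)}\bigr)=O\bigl(2^{(CK^{-D}+C^22^Dc_d)n}\bigr),
\]
where the constant factor may depend on $M$. For small $c_d$ and large $M$, the coefficient of $n$ is less than $s_0$.
\end{proof}

\section{Working Example: Qubit Ensembles}

For qubits, $D=3$. With arbitrary ensembles and finite libraries, and under ETH, Theorem~\ref{thm:main} gives the worst-case cost of planning as
\[
\exp\left(\Theta\left(\frac{\log^4(1/\eps)}{(\log\log(1/\eps))^3}\right)\right),
\]
up to a polynomial in the input size. The following observation shows why the restriction to plausible histories is needed even here.

\begin{proposition}[Every belief is reachable]
For $M$ distinct pure qubit states and any positive prior, every belief is the posterior of some history of $M-1$ projective measurements.
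\end{proposition}

\begin{proof}
Let the states be $\psi_1,\dots,\psi_M$ and let $b$ be the target belief. The polynomial $\prod_{j\ne i}\langle\psi_j^\perp|\psi\rangle$ vanishes at every hypothesis except $\psi_i$. A linear combination of these is a nonzero homogeneous polynomial $P$ of degree $M-1$ on $\mathbb C^2$ with $|P(\psi_i)|^2=b_i/p_i$. It factors as a constant times $\prod_r\langle\phi_r|\psi\rangle$, for unit vectors $\phi_r$. Observing the outcomes $\phi_1,\dots,\phi_{M-1}$ gives the posterior $b$.
\end{proof}

The reachable beliefs therefore fill the whole simplex. Theorem~\ref{thm:cover} shows that, for large $M$, most of that simplex can be reached only through histories that are unlikely under every policy.

\section{Conclusion}

We have determined, under ETH and up to a constant factor in the exponent, the complexity of planning for sequential QSD in each fixed dimension. The cost $\eps^{-\Theta(M)}$ of a belief grid cannot be avoided for small ensembles. It saturates at $M_d(\eps)$ hypotheses, and beyond that point the ensemble size and the horizon contribute only polynomial factors. The upper bound is unconditional and allows arbitrary bounded rewards, so it also covers adaptive Bayesian estimation with a finitely supported prior.

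The result has two limitations. The constants in our reductions are large, and we make no claim about practical running times. The lower bound also uses a designed library. When all POVMs are available the upper bound still holds, but we do not know whether its exponent is optimal.

\end{document}
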